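\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Multistable congestion on uncorrelated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the traffic model of De Martino, Dall'Asta, Bianconi and Marsili, nodes with long queues refuse packets with probability $\bar\eta$, and two stationary states can coexist. We determine how far this coexistence can be pushed. For their mean-field equations in the limit of a large refusal threshold, we prove that a degree distribution with $m$ distinct values has at most $m+1$ stable solutions. The logarithmic widths of all its hysteresis loops add up to at most $-\ln(1-\bar\eta)$. The first bound is attained for every $m$ and every $0<\bar\eta<1$, even by nearly regular networks. The second is attained by regular graphs and, up to a constant per loop depending on the absorption probability, by $m$ loops covering the same loads. We then prove, with no mean-field approximation, that every stable solution is a phase of the stochastic model. If the threshold is large and the degrees are multiplied by a large constant, it persists on uncorrelated random graphs for a time exponential in the number of nodes.
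\end{abstract}

\maketitle

A jammed communication network does not always recover when the load returns to a level that it sustained before. In telephone networks with alternative routing, a good and a bad operating state can exist at the same load \cite{GHK}. Several stable equilibria have since been established for the mean-field limits of other fully connected loss networks \cite{AFRT,MR}. The performance of such a system depends on its history, so it matters how many states it can have, and over what range of loads.

In statistical physics, Echenique et al.\ \cite{EGM} observed in simulations that traffic-aware routing can make congestion appear abruptly. De Martino et al.\ \cite{DDBM} explained this with a model of random walkers that are refused by crowded nodes, and reduced it to two self-consistent equations for an arbitrary degree distribution. For regular graphs they obtained one hysteresis loop. For scale-free graphs they found up to three solutions, two of them stable, and the scenarios listed in their longer study \cite{long} also have at most two stable states. Later work examined node-dependent refusal probabilities \cite{MG} and corrections due to local structure in the absence of control \cite{BFV}. These analyses rest on mean-field approximations, and they do not say how many states a general degree distribution allows.

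In this Letter we show that there can be arbitrarily many. We prove two upper bounds for the equations of Ref.~\cite{DDBM} (Theorem~\ref{upper}) and construct degree distributions that match them (Theorem~\ref{examples}). Since extra solutions could be artifacts of the approximation, we also prove that each stable solution traps the actual Markov process for an exponentially long time, on random graphs of large but bounded degree (Theorem~\ref{process}).

Take a simple graph with $N$ nodes, degrees $k_i$ and mean degree $z$. Packets are created at each node at rate $p>0$, and $n_i$ is the queue length at node $i$. At rate one, a node with $n_i>0$ offers a packet to a uniformly chosen neighbor $j$. The offer is accepted with probability $\alpha(n_j)$, where $\alpha(n)=1$ for $n<n^*$ and $\alpha(n)=1-\bar\eta$ for $n\ge n^*$. A refused packet stays at $i$. An accepted one is absorbed with probability $\mu$ and otherwise joins the queue of $j$. Throughout, $0<\mu<1$, $0<\bar\eta<1$, and
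\[
\lambda=1-\mu,\qquad \eps=1-\bar\eta,\qquad x_i=k_i/z .
\]
Define the local fields
\[
u_i=\frac1{k_i}\sum_{j\sim i}\frac{\one\{n_j>0\}}{x_j},\qquad
v_i=\frac1{k_i}\sum_{j\sim i}\alpha(n_j).
\]
Then $n_i$ increases at rate $p+\lambda\alpha(n_i)x_iu_i$ and, if positive, decreases at rate $v_i$. We follow the fraction of busy nodes, the mean acceptance probability and the order parameter,
\begin{gather*}
\bar u=\frac1N\sum_i\one\{n_i>0\},\qquad
\bar v=\frac1N\sum_i x_i\alpha(n_i),\\
\bar\rho=1-\frac{\mu}{pN}\sum_i\one\{n_i>0\}\,v_i .
\end{gather*}
The last quantity is the drift of the total number of packets divided by $pN$.

Let the degrees take the values $d_1<\dots<d_m$ with frequencies $P(d_a)>0$. Put $\xi_a=d_a/z$, and let $\langle\cdot\rangle$ denote the average over $x=k/z$. The theory of Refs.~\cite{DDBM,long} replaces the local fields by constants $u,v>0$ (called $1-\bar q$ and $1-\bar\chi$ there) and lets $n^*\to\infty$. With
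\[
y=\frac{v-p}{\lambda u},
\]
a node has a short queue if $x<y$. It is \emph{fickle} if $y<x<y/\eps$: its queue stays near $n^*$ and it accepts with probability $y/x$. It is congested if $x>y/\eps$. The ensemble equations are
\begin{equation}\label{mf}
\begin{split}
u&=\mathcal U_p(u,v):=\bigl\langle\min\{1,(p+\lambda ux)/v\}\bigr\rangle,\\
v&=\mathcal V_p(u,v):=V(y),
\end{split}
\end{equation}
where $V(y)=\langle\min\{x,\max\{y,\eps x\}\}\rangle$. The order parameter is $\rho=1-\mu uv/p$. Only ratios of degrees enter, so for now the $d_a$ may be any positive reals.

All solutions lie on one explicit curve. Set
\begin{gather*}
M(y)=\langle\min\{x,y\}\rangle,\qquad H(y)=\langle(\eps x-y)_+\rangle,\\
W=V-\lambda M=\mu M+H ,
\end{gather*}
where we used $V=M+H$. Both $W$ and $W+\lambda y$ are positive, because $M\le V$ and $M\le y$. Since $v=p+\lambda uy$, the first equation in (\ref{mf}) reads $uv=p+\lambda uM$. Hence the solutions at load $p$ correspond one-to-one to the real roots of
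\begin{equation}\label{curve}
p=\pi(y):=\frac{VW}{W+\lambda y},
\end{equation}
with $u=p/W$, $v=V$ and $\rho=\lambda H/W$. The function $\pi$ is continuous and piecewise rational, with $\pi(-\infty)=\infty$ and $\pi(\infty)=0$.

We call a root \emph{stable} if $\pi>p$ just to its left and $\pi<p$ just to its right. These are the branches on which congestion grows with the load, as in Ref.~\cite{DDBM}; Theorem~\ref{process} will justify the name. Let $S(p)$ be the number of stable roots.

For a regular graph, $\pi(y)$ equals $\eps-\lambda y$ for $y\le\eps$, $\mu y$ for $\eps\le y\le1$, and $\mu/(\mu+\lambda y)$ for $y\ge1$. Thus $S=2$ for $\eps\mu<p<\mu$, which is the loop found in Ref.~\cite{DDBM}. Heterogeneity can split this loop into several, but it always reduces their total width.

\begin{theorem}\label{upper}
For every distribution with $m$ distinct degrees:

(a) $S(p)\le m+1$ for all $p>0$.

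(b) The hysteresis loops obey
\begin{equation}\label{sum}
\int_0^\infty\bigl[S(p)-1\bigr]\frac{dp}{p}\le\ln\frac1\eps ,
\end{equation}
with equality if and only if $m=1$. In particular, if $S\ge r+1$ throughout $(p_-,p_+)$, where $r\ge1$, then $p_+/p_-\le\eps^{-1/r}$.
\end{theorem}

\emph{Proof.} (a) The points $\xi_a$ cut the real line into $m+1$ intervals. We show that on each of them $\pi-p$ has the sign of a convex function. On each interval $M$ is affine, so $V=M+H$ is convex. For $y\le\xi_1$ we have $M=y$ and $\pi=V-\lambda y$, which settles the first interval.

On any other interval, $y>0$ and $M=c_0+c_1y$ with $c_0>0$ and $0\le c_1<1$. The sign of $\pi-p$ is that of
\[
(V-p)(V-\lambda M)-p\lambda y .
\]
As a quadratic in $V$, this has one root below $\lambda M$, whereas $V>\lambda M$. So its sign is that of $V-V_+$, where
\[
V_+=\tfrac12\bigl(p+\lambda M+\sqrt q\,\bigr),\quad q=(p-\lambda M)^2+4p\lambda y .
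\]
The polynomial $q(y)$ has degree at most two, and
\[
q'^2-2qq''=16p\lambda^2\bigl[p(1-c_1)+\lambda c_0c_1\bigr]>0 .
\]
Hence $\sqrt q$ is strictly concave and $V-V_+$ is strictly convex.

A convex function is nonpositive between two of its zeros. Each interval, taken closed on the left and open on the right, therefore contains at most one stable root.

(b) Except for finitely many $p$, downward and upward crossings of the level $p$ alternate, the first and last being downward. So $S(p)-1$ counts the upward crossings, and the integral equals $\int\max\{(\ln\pi)',0\}\,dy$.

The ratio $\pi/V=W/(W+\lambda y)$ is nonincreasing. Indeed, it equals $1-\lambda y/\eps$ for $y\le0$, and for $y>0$ both $M/y$ and $H/y$ are nonincreasing. Thus $\max\{(\ln\pi)',0\}\le(\ln V)'$ almost everywhere. Since $V$ increases from $\eps$ to $1$, this gives (\ref{sum}).

For $m=1$ we found equality above. For $m\ge2$, on the interval $\max\{\xi_1,\eps\xi_m\}<y<\xi_m$ we have $V'>0$ and $(\pi/V)'<0$ almost everywhere, so the inequality is strict. $\square$

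To match these bounds, choose any degrees $d_1<\dots<d_m$ and let $z_a$ be the positive root of
\begin{equation}\label{za}
z_a^2=d_1(\mu z_a+\lambda d_a).
\end{equation}
Then $d_1=z_1<\dots<z_m$. Put $Q_0=1$, $Q_m=0$, and
\begin{equation}\label{law}
\begin{split}
Q_a&=\frac{\lambda d_1}{z_a+z_{a+1}-\mu d_1}\quad(1\le a<m),\\
P(d_a)&=Q_{a-1}-Q_a\quad(1\le a\le m).
\end{split}
\end{equation}
The $Q_a$ decrease strictly, so $P$ is a probability distribution. Write
\[
p_0=\frac{\mu d_1}{z_m},\qquad \theta_a=\frac{4z_az_{a+1}}{(z_a+z_{a+1})^2}<1 .
\]

\begin{theorem}\label{examples}
Let $m\ge1$ and $\mu,\bar\eta\in(0,1)$.

(a) For any degrees with $d_m/d_1<1/\eps$, the distribution (\ref{law}) has $S(p)=m+1$ whenever
\[
\max\{\eps d_m/d_1,\theta_1,\dots,\theta_{m-1}\}<p/p_0<1 .
\]

(b) There is a distribution with $m$ distinct degrees that has $S(p)=m+1$ whenever
\[
8\eps<p<\mu\,\eps^{1-1/m}.
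\]
\end{theorem}

Part (a) allows arbitrarily weak control and a ratio $d_m/d_1$ arbitrarily close to one. In part (b), the ratio of the endpoints is within a factor $8/\mu$ of the bound $\eps^{-1/m}$ of Theorem~\ref{upper}.

\emph{Proof.} Subtracting consecutive equations (\ref{za}) gives $Q_a=(z_{a+1}-z_a)/(d_{a+1}-d_a)$. Since $Q_a$ is the fraction of degrees above $d_a$, it follows that $z=z_m$ and $M(\xi_a)=z_a/z$. Consider
\[
\pi_0(y)=\frac{\mu M^2}{\mu M+\lambda y},
\]
which equals $\pi$ wherever $H=0$. By (\ref{za}), $\pi_0(\xi_a)=p_0$ for every $a$.

On $[\xi_a,\xi_{a+1}]$ put $Z=zM$. The quantity $d_1z(\mu M+\lambda y)$ is affine in $Z$ and equals $Z^2$ at both endpoints. Therefore
\[
\frac{\pi_0}{p_0}=\frac{Z^2}{(z_a+z_{a+1})Z-z_az_{a+1}} .
\]
This takes the value $\theta_a$ at $Z=2z_az_{a+1}/(z_a+z_{a+1})$, which lies between $z_a$ and $z_{a+1}$.

We now check that, in each of the $m+1$ intervals, $\pi$ exceeds $p$ at the left end and is below $p$ somewhere inside. By the convexity proved above, each interval then contains exactly one stable root. In the last interval it suffices that $\pi(\xi_m)>p$, because $\pi(\infty)=0$.

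(a) Here $\eps\xi_m<\xi_1$, so $\pi=\pi_0$ on $[\eps\xi_m,\infty)$. Thus $\pi(\xi_a)=p_0>p$, and $\pi$ takes the value $\theta_ap_0<p$ between $\xi_a$ and $\xi_{a+1}$. In the first interval, $\pi(\eps\xi_m)=\mu\eps\xi_m=p_0\eps d_m/d_1<p$.

(b) Put $g=\eps^{-1/m}$. The stated range is empty unless $g>8/\mu$, which we assume. Take $d_1=1$ and $z_a=g^{a-1}$, and define $d_a$ by (\ref{za}). Then $\xi_1=g\eps$ and $p_0=\mu g\eps=\mu\eps^{1-1/m}$. For $y\ge\xi_1$ we have $H\le\eps\le M/g$, so (\ref{curve}) gives
\[
\pi_0\le\pi\le\Bigl(1+\frac1g\Bigr)\Bigl(1+\frac1{\mu g}\Bigr)\pi_0 .
\]
Hence $\pi(\xi_a)\ge p_0>p$. As $\theta_a=4g/(1+g)^2$, between $\xi_a$ and $\xi_{a+1}$ the function $\pi$ falls below $8p_0/g<8\eps$. In the first interval, $\pi(0)=\eps<p$. $\square$

As an example, take $\mu=0.2$ and $\bar\eta=0.95$, the values used in Ref.~\cite{DDBM}. For degrees in the ratio $2:9:38$ we get $z_a=2,4,8$ and frequencies $5/7$, $30/203$, $4/29$. Here $p_0=1/20$, $\theta_1=\theta_2=8/9$ and $\pi(\eps\xi_1)=1/25$. So four stable solutions coexist for $2/45<p<1/20$. At $p=0.048$ their mean refusal probabilities $1-v$ are about $0$, $0.48$, $0.74$ and $0.95$.

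In Theorem~\ref{examples}(a), all stable solutions but one have $\rho=0$. They differ in which degrees are fickle, and the transitions between them are invisible to the order parameter. A small tail of hubs makes them visible. Fix $p$ in the stated range and a point $y_0>\xi_m$ with $\pi(y_0)<p$. Mix $P$ with any finitely supported distribution on degrees above $d_m$ that reaches beyond $zy_0/\eps$, such as a truncated power law. If the weight of this tail is small, the finitely many strict inequalities used in the proof persist. There remain $m+1$ stable roots below $y_0$, all with $H>0$. Since $\rho=\lambda H/W$ decreases strictly in $y$ while $H>0$, their values of $\rho$ are positive and distinct.

We now return to the stochastic model. Let $D$ be the smallest degree of the graph and $R=d_m/d_1$. Call the graph \emph{$\gamma$-uncorrelated} if $D\ge1/\gamma$ and the following hold.

(U1) For every function $\psi$ from the nodes to $[0,1]$, at most $\gamma^3N$ nodes $i$ satisfy
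\[
\Bigl|\frac1{k_i}\sum_{j\sim i}\psi_j-\frac1N\sum_jx_j\psi_j\Bigr|>\gamma .
\]

(U2) Every set of $s\le\gamma^2N$ nodes spans at most $\gamma Ds$ edges.

\begin{lemma}\label{graph}
Fix $R$ and $0<\gamma\le(6R^2)^{-2}$. For every sufficiently large fixed $D$, a uniformly random simple graph with prescribed degrees between $D$ and $RD$ is $\gamma$-uncorrelated with probability tending to one as $N\to\infty$.
\end{lemma}

\emph{Proof.} For bounded degrees, a uniform pairing of half-edges is simple with probability bounded away from zero \cite{Bol}. So we may work with the pairing.

If (U1) fails, more than $\gamma^3N/2$ nodes deviate in the same direction. Replacing $\psi$ by $1-\psi$ if necessary, we may take it to be upward. Multiply these deviations by $k_i$ and sum. The sum is linear in $\psi$, so it is maximized by an indicator function. We obtain two sets $A,A'$ for which the number of half-edges of $A$ paired into $A'$ exceeds its mean by $\gamma^4DN/2-O(1)$. Switching two pairs changes this number by at most four. By Azuma's inequality \cite{Wor}, the event has probability at most $\exp(-\gamma^8DN/256R)$ for large $N$. For large $D$ this beats the $4^N$ choices of $A,A'$.

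For (U2), let $e_0=\lceil\gamma Ds\rceil$. A given set of $s\le\gamma^2N$ nodes spans at least $e_0$ edges with probability at most
\[
\binom{\lfloor RDs\rfloor}{e_0}\Bigl(\frac{2Rs}N\Bigr)^{e_0}
\le\Bigl(\frac{6R^2s}{\gamma N}\Bigr)^{e_0}
\le\Bigl(\frac sN\Bigr)^{\gamma Ds/4}.
\]
If $\gamma D\ge12$, the union bound over sets is at most $\sum_{s\le\gamma^2N}(es^2/N^2)^s=o(1)$. $\square$

\begin{theorem}\label{process}
Fix a distribution with finitely many degrees, the parameters $\mu,\bar\eta,p$, a stable solution $(u,v,\rho)$ of (\ref{mf}), and $\zeta>0$. There are positive constants $\gamma,c,n_0,N_0$ with the following property.

Let $n^*\ge n_0$. Let $G$ be a $\gamma$-uncorrelated graph with $N\ge N_0$ nodes whose degrees are proportional to $d_1,\dots,d_m$, with frequencies $P(d_a)$. Start the queues independently, from the degree-dependent laws $\nu^-$ defined below. Then, with probability at least $1-e^{-cN}$,
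\[
|\bar u(t)-u|+|\bar v(t)-v|+|\bar\rho(t)-\rho|\le\zeta
\]
for all $0\le t\le e^{cN}$.
\end{theorem}

The obstacle is memory. Over so long a time every node repeatedly sees atypical neighbors, and its queue can store an unbounded excess. We control this by bounding the joint tails of all sets of queues at once, by those of independent birth--death chains. The argument uses ideas from the correlation inequality for symmetric exclusion \cite{Lig}, Siegmund's duality \cite{Sie}, Chernoff bounds under negative dependence \cite{PS}, and the removal of atypical nodes in Ref.~\cite{AK}.

\emph{Proof.} Constants below do not depend on $n^*$, $D$ or $N$. The superscript $+$ refers to the more congested side.

\emph{Step 1: barriers.} Arbitrarily close to $(u,v)$ there are pairs with $u^-<u<u^+$ and $v^+<v<v^-$ such that
\begin{equation}\label{barrier}
\begin{split}
\mathcal U_p(u^+,v^+)<u^+,\qquad&\mathcal V_p(u^+,v^+)>v^+,\\
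\mathcal U_p(u^-,v^-)>u^-,\qquad&\mathcal V_p(u^-,v^-)<v^- .
\end{split}
\end{equation}
To see this, take $y'$ just left of the stable root, so that $p'=\pi(y')>p$. Let $(u',v')$ be the corresponding solution at load $p'$. For $s>1$,
\[
\mathcal U_p(su',v')<s\,\mathcal U_{p'}(u',v')=su' .
\]
If $s$ is close to one, also $(v'-p)/(\lambda su')>y'$. Put $u^+=su'$ and take $v^+$ slightly below $v'$. Both strict inequalities persist, and $\mathcal V_p(u^+,v^+)\ge V(y')=v'>v^+$. The other pair comes from $y'$ just right of the root and $s<1$.

For the ordering, note that along the curve (\ref{curve}), $v=V$ is nondecreasing in $y$, while
\[
u=\frac{V}{V+\lambda\langle(y-x)_+\rangle}
\]
is nonincreasing. Indeed $u=1$ for $y\le\xi_1$, and for $y>0$ the ratio $V/y$ is nonincreasing and $\langle(y-x)_+\rangle/y$ is nondecreasing.

\emph{Step 2: comparison laws.} For each degree class $x$, let $L^\pm$ generate the chain on $\{0,1,\dots\}$ with birth rate $b^\pm(n)=p+\lambda u^\pm x\,\alpha(n)$ and death rate $v^\pm$. Choose $0<\delta<p$ so that (\ref{barrier}) still holds with $p+\delta$ in the first line and $p-\delta$ in the second. The ratio
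\[
r^\pm(n)=\frac{b^\pm(n)\pm\delta}{v^\pm}
\]
takes a value $r_0^\pm$ for $n<n^*$ and a smaller value $r_1^\pm$ for $n\ge n^*$. We choose $\delta$ so that none of these values equals one.

Fix a large integer $\ell$ and let $n^*\ge2\ell$. Define probability laws by $\nu^\pm(n+1)=r^\pm(n)\nu^\pm(n)$ on the following supports.
\begin{itemize}
\item For $\nu^+$: $[0,\infty)$ if $r_0^+<1$, and $[n^*-\ell,\infty)$ if $r_1^+<1<r_0^+$. If $r_1^+>1$, put all the mass at $\infty$.
\item For $\nu^-$: $[0,\ell]$ if $r_0^-<1$, and $[0,n^*+\ell]$ otherwise.
\end{itemize}
Since $r^-<r^+$, the law $\nu^-$ is stochastically smaller than $\nu^+$.

Write $\bar\nu(h)=\nu([h,\infty])$. Summing geometric series shows that, as $\ell\to\infty$ and uniformly in $n^*\ge2\ell$,
\[
\bar\nu(1)\to\min\{1,r_0\},\quad
\bar\nu(n^*)\to\min\Bigl\{1,\frac{(r_0-1)_+}{r_0-r_1}\Bigr\}
\]
for either sign. Consequently $\langle\bar\nu^\pm(1)\rangle$ and $1-\bar\eta\langle x\bar\nu^\pm(n^*)\rangle$ tend to $\mathcal U_{p\pm\delta}(u^\pm,v^\pm)$ and $\mathcal V_{p\pm\delta}(u^\pm,v^\pm)$.

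The two fields $u_i$ and $1-v_i$ have the common form
\[
X_i=\frac1{k_i}\sum_{j\sim i}\phi_j\one\{n_j\ge l\},
\]
with $(l,\phi_j)=(1,1/x_j)$ or $(n^*,\bar\eta)$. In both cases $\phi_j\le R$ and $x_j\phi_j\le R$. The global version $\bar X=N^{-1}\sum_jx_j\phi_j\one\{n_j\ge l\}$ is $\bar u$ or $1-\bar v$. Let $X^\pm$ stand for $u^\pm$ or $1-v^\pm$ accordingly. Let $\hat X_i^\pm$ and $\hat X^\pm$ be obtained from $X_i$ and $\bar X$ by replacing each indicator with $\bar\nu_j^\pm(l)$. By the limits above, we can fix $\ell$ and $0<\sigma\le1$ so that, for both fields,
\begin{equation}\label{margin}
\hat X^++4\sigma\le X^+,\qquad \hat X^--4\sigma\ge X^- .
\end{equation}

With $\ell$ fixed, there is $\beta>0$ such that
\begin{equation}\label{gain}
\frac{\delta\,\nu^+(h-1)}{\bar\nu^+(h)}\ge\beta,\qquad
\frac{\delta\,\nu^-(h)}{\nu^-([0,h])}\ge\beta .
\end{equation}
The first inequality holds whenever $\bar\nu^+(h)<1$, and the second for $h$ in the support of $\nu^-$. In each case the weights in the denominator, read away from $h$, decay geometrically after at most $\ell+1$ steps. This is why $\beta$ does not depend on $n^*$.

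\emph{Step 3: the core.} Let $B$ be the set of nodes where $|\hat X_i^\pm-\hat X^\pm|>\sigma$ for some field and sign. If $R\gamma\le\sigma$, then (U1) gives $|B|\le4\gamma^3N$. As long as some node $i\notin B$ has more than $\sigma k_i/R$ neighbors in $B$, add it to $B$. If $B$ doubled from a size $s\ge1$, it would span more than $\sigma Ds/R$ edges on $2s$ nodes. For small $\gamma$ this contradicts (U2). So finally $|B|\le8\gamma^3N$, and we call the remaining nodes the \emph{core}.

Let $\tau$ be the first time at which one of the two fields violates
\begin{equation}\label{band}
\hat X^--3\sigma\le\bar X\le\hat X^++3\sigma .
\end{equation}
Steps 4 and 5 treat the upper barrier, and we drop the superscript on $\nu^+$ there.

\emph{Step 4: test functions.} Let $\omega$ bound the total jump rates of the chains $L^\pm$, and put $\kappa=\sigma/(2R\omega)$. For each class define
\[
f_h=(1-\kappa L^+)^{-1}\one_{[h,\infty)} .
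\]
Thus $f_h(n)$ is the probability that the chain started at $n$ is at least $h$ at an independent exponential time of mean $\kappa$. It is positive, at most one, and nondecreasing in $n$, and $f_0=1$. Conditioning on the first jump gives
\begin{equation}\label{soft}
\one_{[h,\infty)}\le(1+\kappa\omega)f_h,\quad
f_h(n+1)\le\frac{1+\kappa\omega}{\kappa p}f_h(n).
\end{equation}
The resolvent commutes with $L^+$, so for $h\ge1$
\begin{equation}\label{dual}
L^+f_h=b^+(h-1)(f_{h-1}-f_h)-v^+(f_h-f_{h+1}).
\end{equation}
Moreover,
\begin{equation}\label{init}
\sum_n\nu^-(n)f_h(n)\le\bar\nu(h).
\end{equation}
This is trivial if $\nu$ is the mass at $\infty$. Otherwise $\nu$ dominates $\nu^-$ and is stationary for a chain that can be coupled to stay above $L^+$. That chain has birth rates $b^++\delta$ and no deaths at the bottom of its support.

For a vector $\mathbf h$ of nonnegative integers indexed by the core, put
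\[
F_{\mathbf h}=\prod_if_{i,h_i}(n_i),\qquad \Pi_{\mathbf h}=\prod_i\bar\nu_i(h_i),
\]
where $f_{i,h}$ belongs to the class of $i$. Define the \emph{value} of a linear combination of the $F_{\mathbf h}$ by replacing each $F_{\mathbf h}$ with $\Pi_{\mathbf h}$.

Let $J$ be a set of at most $k$ core nodes, let $0\le w_j\le R$, and put $s=\sigma/8R^2$. By (\ref{soft}), the indicator of the event
\begin{equation}\label{event}
\sum_{j\in J}w_j\bigl[\one\{n_j\ge l\}-\bar\nu_j(l)\bigr]>\sigma k
\end{equation}
is at most
\[
\Gamma=e^{-s\sigma k}\prod_{j\in J}
\frac{1+(e^{sw_j}-1)(1+\kappa\omega)f_{j,l}(n_j)}{e^{sw_j\bar\nu_j(l)}} .
\]
Expanded, $\Gamma$ is a nonnegative combination of functions $F_{\mathbf h}$ supported on $J$. Using $e^a-1\le a+a^2$ for $0\le a\le1$, each factor has value at most $\exp(sR\kappa\omega+2s^2R^2)=e^{3s\sigma/4}$. Hence
\begin{equation}\label{chernoff}
\text{value of }\Gamma\le\exp(-\sigma^2k/32R^2).
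\end{equation}

\emph{Step 5: a bound for all times.} We claim that, for all $\mathbf h$ and $t$,
\begin{equation}\label{claim}
E_{\mathbf h}(t):=\mathbb E\bigl[F_{\mathbf h}(n(t))\,\one\{t<\tau\}\bigr]\le\Pi_{\mathbf h}.
\end{equation}
It holds at $t=0$ by (\ref{init}). Resetting $h_i$ to zero wherever $\bar\nu_i(h_i)=1$ can only increase $F_{\mathbf h}$ and leaves $\Pi_{\mathbf h}$ unchanged. So it suffices to treat vectors reduced in this way. Let $A=\{i:h_i>0\}$.

A transfer of a packet lowers one queue and raises another. It multiplies $F_{\mathbf h}$ by $(1-a)(1+a')\le1-a+a'$, for some $a,a'\ge0$. The generator $\mathcal L$ of the network therefore satisfies
\[
\mathcal LF_{\mathbf h}\le F_{\mathbf h}\sum_{i\in A}\frac{(L_if_{i,h_i})(n_i)}{f_{i,h_i}(n_i)},
\]
where $L_i$ uses the current birth and death rates of node $i$.

Call $i$ \emph{disturbed} if $X_i>X^+$ for one of the two fields. If $i$ is not disturbed, then $L_if_{i,h_i}\le L^+f_{i,h_i}$, because $f_{i,h_i}$ is nondecreasing. In any case $L_if_{i,h_i}\le L^+f_{i,h_i}+Cf_{i,h_i}$ for a constant $C$, by (\ref{soft}) and $x_iu_i\le R$. Let $\Delta$ be the number of disturbed nodes in $A$, and $\mathbf e_i$ the unit vector at $i$. Equation (\ref{dual}) gives
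\begin{multline}\label{gen}
\mathcal LF_{\mathbf h}\le\sum_{i\in A}\Bigl[b_i^+(h_i-1)(F_{\mathbf h-\mathbf e_i}-F_{\mathbf h})\\
-v^+(F_{\mathbf h}-F_{\mathbf h+\mathbf e_i})\Bigr]+C\Delta F_{\mathbf h}.
\end{multline}
Since $v^+\nu_i(h_i)=[b_i^+(h_i-1)+\delta]\nu_i(h_i-1)$, inequality (\ref{gain}) shows that the sum has value at most $-\beta|A|\Pi_{\mathbf h}$. We bound the last term in two ways.

Suppose $|A|>\gamma^2N$. Before time $\tau$, conditions (\ref{margin}), (\ref{band}) and (U1) allow at most $2\gamma^3N$ disturbed nodes in the whole graph. Thus $\Delta\le2\gamma|A|$.

Suppose $|A|\le\gamma^2N$. By (U2), at most $2\gamma R|A|/\sigma$ nodes $i\in A$ have more than $\sigma k_i/R$ neighbors in $A$. For any other $i\in A$, let $J$ be its set of neighbors outside $A\cup B$. The neighbors in $A\cup B$ contribute at most $2\sigma$ to $X_i-\hat X_i^+$, and $\hat X_i^+\le\hat X^++\sigma$. By (\ref{margin}), $X_i>X^+$ then implies the event (\ref{event}) with $w_j=\phi_j$ and $k=k_i$. As $J$ is disjoint from $A$, the product $F_{\mathbf h}\Gamma$ is again a nonnegative combination of test functions. Its value is $\Pi_{\mathbf h}$ times that of $\Gamma$.

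In both cases, before time $\tau$, the term $C\Delta F_{\mathbf h}$ is bounded by a nonnegative combination of value at most
\[
C\bigl(2\gamma R/\sigma+2e^{-\sigma^2D/32R^2}\bigr)|A|\,\Pi_{\mathbf h}.
\]
Since $D\ge1/\gamma$, this is at most $\beta|A|\Pi_{\mathbf h}$ for small $\gamma$.

Killing at $\tau$ only removes nonnegative mass. After reducing the vectors that appear with positive coefficients, we obtain
\[
\frac{dE_{\mathbf h}}{dt}\le\sum_{\mathbf h'}K_{\mathbf h\mathbf h'}E_{\mathbf h'},\qquad
\sum_{\mathbf h'}K_{\mathbf h\mathbf h'}\Pi_{\mathbf h'}\le0 .
\]
The off-diagonal entries of $K$ are nonnegative, and its absolute row sums are bounded by some $\Omega$, which may depend on the graph. Put $Y(t)=e^{\Omega t}\sup_{\mathbf h}(E_{\mathbf h}-\Pi_{\mathbf h})_+$, which is locally bounded. The matrix $K+\Omega I$ is nonnegative, so $Y(t)\le2\Omega\int_0^tY(t')\,dt'$. Gronwall's inequality gives $Y=0$, which is (\ref{claim}).

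\emph{Step 6: the lower barrier.} Repeat Steps 4 and 5 with the nonincreasing functions
\[
g_h=(1-\kappa L^-)^{-1}\one_{[0,h]},\qquad g_{-1}=0,\quad g_\infty=1,
\]
and with $\nu^-([0,h])$ in place of $\bar\nu(h)$. The value $h_i=\infty$ now means that $i$ is unconstrained, and $i$ is disturbed if $X_i<X^-$. The counterparts of (\ref{soft}) are $\one_{[0,h]}\le(1+\kappa\omega)g_h$ and $g_h(n-1)\le(1+\kappa\omega)g_h(n)/\kappa v^-$. That of (\ref{dual}) is
\[
L^-g_h=v^-(g_{h+1}-g_h)-b^-(h)(g_h-g_{h-1}).
\]
For $h$ below the top of the support of $\nu^-$, its value is $-\delta\nu^-(h)$, so the second inequality in (\ref{gain}) applies. The initial bound holds because $\nu^-$ is stationary for a chain that can be coupled to stay below $L^-$. A transfer now multiplies the product by $(1+a)(1-a')\le1+a-a'$. In (\ref{event}) we use the indicators $\one\{n_j\le l-1\}$. All other estimates are unchanged, and they prove (\ref{claim}) for products of the $g_h$.

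\emph{Step 7: the exit time.} One jump changes $\bar X$ by at most $2R/N$. For large $N$, a state from which (\ref{band}) can be violated in one jump has $\bar X>\hat X^++2\sigma$ or $\bar X<\hat X^--2\sigma$. The nodes of $B$ account for at most $8R\gamma^3\le\sigma$ of this deviation. So the event (\ref{event}), or its lower version, occurs with $J$ the core, $w_j=x_j\phi_j$ and $k=N$.

By (\ref{chernoff}) and (\ref{claim}), the probability of being in such a state at a given time $t<\tau$ is at most $4e^{-\sigma^2N/32R^2}$. The same bound applies to $\mathbb P(\tau=0)$, by independence of the initial queues. The total jump rate is at most $(1+p)N$, whence
\[
\mathbb P(\tau\le t)\le4\bigl[1+(1+p)Nt\bigr]e^{-\sigma^2N/32R^2}.
\]
Take $c=\sigma^2/100R^2$ and $t=e^{cN}$. Before time $\tau$ we have $u^-\le\bar u\le u^+$ and $v^+\le\bar v\le v^-$, and (U1) gives
\[
\bigl|\bar\rho-(1-\mu\bar u\bar v/p)\bigr|\le2\gamma\mu/p .
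\]
Choosing the barriers close to $(u,v)$, and then $\gamma$ small, completes the proof. $\square$

The three theorems now combine. In Theorem~\ref{examples}, fix a load in the stated range. A small perturbation makes the degree ratios and frequencies rational and keeps the $m+1$ stable roots. These roots give distinct pairs $(u,v)$, since the pair determines $y$. Multiply the degrees by a large constant and take $n^*$ large. By Lemma~\ref{graph} and Theorem~\ref{process}, a typical random graph with these bounded degrees has $m+1$ disjoint regions of state space, each of which traps the process for a time $e^{cN}$.

The exponential order cannot be improved for a phase with $v>\eps$. From any state, with probability at least $e^{-C'N}$ for some $C'$ depending on $n^*$, every node creates $n^*$ packets in one unit of time and nothing is transmitted. This forces $\bar v=\eps$.

The authors of Ref.~\cite{DDBM} compared their transition to bootstrap percolation. In that family of problems too, suitably chosen degree distributions can produce many transitions \cite{Jan}. In the traffic model the many states coexist at a single load and survive the noise of the dynamics. Their total extent is limited, through (\ref{sum}), by the strength of the control alone.

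In conclusion, the two stable states of Ref.~\cite{DDBM} are the first case of a general rule: the ensemble equations allow at most one more stable state than there are distinct degrees, and this number is reached. The upper bounds concern those equations, and we have not excluded further long-lived states of the stochastic model. We have also not estimated how large the degrees and the threshold must be in Theorem~\ref{process}. Our examples use designed degree distributions, so they do not conflict with the bistability reported for pure power laws. They do show that a network can be almost regular, and its control weak, and still have as many phases as one wishes.

\end{document}
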